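# Quadratic Networks with I.I.D. Inputs of Any Positive Excess Kurtosis Can Replace Their Feature Exponentially Often

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that has begun to use a feature can later give it up. Exact solutions for quadratic teacher–student networks exhibit such a replacement for special input distributions and leave the general case open. We ask how much reorganization is possible with standardized i.i.d. inputs, under population gradient flow from sufficiently small generic initialization. Gaussian inputs allow no replacement when the teacher's top eigenvalue is simple. For every positive excess kurtosis and every large dimension $d$, we construct a teacher for which a student of any width alternates $2^{\Omega(d)}$ times between two orthogonal, fully expressed features. At each fixed width, this is optimal up to the constant in the exponent. In high enough dimension, the student can also be made to visit orthogonal features in any prescribed finite order. Only the teacher is designed. It is nearly isotropic and finely tuned, so these are worst-case results.

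## 1 Introduction

As a network learns to use its features, it changes the error that produced them. This feedback can undo earlier learning. How often can that happen? Can a network return to a feature that it has abandoned, and does any rule constrain the order of its features?

Quadratic networks make these questions precise. With isotropic Gaussian inputs, their population dynamics have a closed-form solution (Martin et al., 2024; Ziyin et al., 2026). Anonymous (2026) showed that feature directions then form in the order of the teacher's eigenvalues. That work also solved examples of reorganization: unequal input variances make one feature replace another, and positive kurtosis along one axis mixes two features. It left the full trajectory for general fourth moments open.

Here we study a minimal departure from the Gaussian case. The input coordinates remain standardized and i.i.d., but have excess kurtosis $\kappa>0$. The input law is fixed, and we choose only the teacher. For population gradient flow from sufficiently small generic initialization, we obtain three results.

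- We show that every $\kappa>0$ permits $2^{\Omega(d)}$ feature replacements at every width, once $d$ is large. The worst case at each fixed width is $2^{\Theta(d)}$. At $\kappa=0$, teachers with a simple top eigenvalue give none (Section 3.1).
- We show that any finite order of orthogonal features, including repeated returns, occurs for some teacher in high enough dimension (Section 3.2).
- We derive both results from a construction that turns a bounded arithmetic program into a teacher. The student's feature then traces the program's output (Section 4).

## 2 Model and the count of feature replacements

Let $x\in\mathbb R^d$ have i.i.d. coordinates with mean zero, unit variance and fourth moment $3+\kappa$, where $\kappa\ge0$. The student has weights $W\in\mathbb R^{d\times k}$ and predicts $x^\mathsf TMx-\operatorname{tr}M$, with $M=WW^\mathsf T$. The teacher has the same form with a matrix $M_\star\succeq0$. For symmetric $B$, let $\operatorname{diag}B$ be its diagonal part and put $H_B=B+\frac\kappa2\operatorname{diag}B$. The loss and its gradient flow are (Anonymous, 2026, Theorem A.1)

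$$\mathcal L=\langle M-M_\star,H_{M-M_\star}\rangle,\qquad \dot W=(H_\star-H_M)W,\qquad H_\star=H_{M_\star}.\tag{1}$$

Let $\gamma$ be the largest eigenvalue of $H_\star$. We call the teacher *regular* if $\gamma$ is positive and simple, and write $u_\star$ for a corresponding unit eigenvector. We initialize at $W(0)=\sqrt\varepsilon\,W_0$ and call $W_0$ *generic* if $W_0^\mathsf Tu_\star\ne0$. A Gaussian $W_0$ is almost surely generic. How small $\varepsilon$ must be may depend on the teacher and on $W_0$.

Fix a tolerance $0<\Delta\le1/10$. The student *holds* a unit vector $a$ at time $t$ if

$$\|M(t)/\gamma-aa^\mathsf T\|_F\le\Delta.\tag{2}$$

The feature $a$ is then fully expressed and accounts for almost all of the student's function. A trajectory makes $T$ *replacements* if it holds $a_0,\dots,a_T$ at increasing times, with each $a_j$ orthogonal to $a_{j-1}$. This count ignores the speed of training, so slow convergence alone cannot increase it.

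## 3 Feature histories under positive kurtosis

### 3.1 The number of replacements jumps from zero to exponential

At $\kappa=0$, a small student's amplitude along the top teacher direction never decreases. A regular teacher therefore produces no replacement from small generic initialization (Proposition B.1).

Now fix any $\kappa>0$. For all large $d$, there is a nonempty open set of teachers for which a student of any width alternates between two orthogonal features at least $2^{cd}$ times (Theorem E.1). The constant $c>0$ depends only on $\Delta$. Reducing $\kappa$ affects only the dimension from which the bound applies. Together with a known bound on the length of gradient trajectories (Proposition B.2), this gives

$$2^{cd}\ \le\ \text{worst-case number of replacements at width }k\ \le\ O(10^{dk}).\tag{3}$$

These teachers have condition number $1+O_\kappa(1/d)$. Almost all of them have a simple top eigenvalue, so the same teachers produce no replacement under Gaussian inputs. The loss falls by less than $2^{-cd}$ over all the replacements combined. An almost flat learning curve can thus conceal exponentially many complete changes of the learned function.

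### 3.2 Features can appear in any order

Choose any finite sequence of labels, such as $1,2,3,1,3,2,1$. For every $\kappa>0$, there are a dimension, a teacher and orthonormal features $a_1,a_2,a_3$ such that the student holds the features in that order. The same is true for any number of labels (Theorem E.2). Hence no ranking of features, of the kind that governs the Gaussian case, describes the full trajectory for all teachers.

## 4 Finite-amplitude feedback executes arithmetic programs

As $\varepsilon\to0$, students of every width follow the same width-one trajectory for an arbitrarily long time (Lemma A.1). We therefore design the loss of a single neuron. The input law fixes its quartic part, and the teacher controls its quadratic part. We divide the input coordinates into two kinds of block.

**Rings carry the feature.** A ring has $N$ coordinates arranged on a circle, and its low-loss weights form a wave with phase $\phi$. Kurtosis breaks rotation invariance, but its effect on this phase is exponentially small in $N$ (Lemma C.1). A tiny force can therefore turn the wave through a quarter period, which yields an orthogonal feature.

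**Cells compute squares.** A cell has four coordinates and one soft direction $y$. Moving along $y$ shifts another linear coordinate by about $-y^2/6$, while changing the cell's energy only at sixth order (Lemma C.2). Both $y$ and $y^2$ can then be read off linearly from the weights. The teacher can therefore enforce quadratic equations between cells by quadratic penalties.

**The penalties form a valley.** We impose $X_1=s^2$ and $X_{i+1}=4X_i(1-X_i)$, tie $\sin\phi$ to $X_n$, and tilt the loss toward larger $s$. As $s$ runs from zero to one, $X_n$ crosses the unit interval $2^{n-1}$ times. This takes only $O(n)$ coordinates. The student can neither leave the valley sideways nor stop inside it (Lemmas D.2 and D.3).

**Small initialization finds the entrance.** The valley is exponentially thin, and we do not choose the initial weights. We arrange that all penalties vanish on a symmetric subspace containing $u_\star$. On one orthant of that subspace, the loss is convex in the squared coordinates, and its minimizer is the valley's entrance. A final small perturbation breaks the symmetry and starts the descent (Lemma D.4).

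## 5 Related work

**Quadratic networks and data structure.** The closest work is Anonymous (2026), whose model and question we take up. Martin et al. (2026) analyze high-dimensional gradient flow at extensive width. Arjevani et al. (2026) show that non-Gaussian i.i.d. inputs can create exponentially many critical points. That count does not determine how far any one trajectory travels. Our bound concerns the trajectory that small initialization selects.

**Matrix factorization from small initialization.** The rank-one limiting trajectory is due to Li et al. (2021). Jin et al. (2023) prove incremental learning when the restricted isometry constant is small relative to the teacher's eigenvalue gaps. The loss (1) is within a factor $1+\kappa/2$ of squared Frobenius distance. Our examples show that near-isometry without such gaps allows the first phase to have exponential length.

**Long optimization paths.** Our oscillating valley is a form of Nesterov's Chebyshev–Rosenbrock function (Gürbüzbalaban & Overton, 2012; Jarre, 2013). Our upper bound applies a theorem of D'Acunto & Kurdyka (2021). Exponential behavior is also known for Hopfield networks (Šíma & Orponen, 2003), Lasso paths (Mairal & Yu, 2012) and escape from saddles (Du et al., 2017). Yarotsky (2024) obtains intricate gradient flows by designing the parameterization. These constructions choose the objective, the data or the architecture. Here the valley must be built from a fixed input law and reached from generic small initialization. Our rings adapt the ring attractor of Ben-Yishai et al. (1995).

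## 6 Conclusion

For i.i.d. inputs, any positive excess kurtosis lets the teacher prescribe a finite feature history and produce exponentially many replacements. The Gaussian feature hierarchy therefore cannot be extended to the full trajectory uniformly over teachers.

Our teachers have full rank and are finely tuned, and we make no claim about typical teachers. We give no quantitative bound on the required initialization scale. The construction does not cover negative excess kurtosis, and the two sides of (3) separate when the width grows with $d$.

## AI use and reproducibility statement

This paper was written by an AI system. The appendix proves every claim, apart from the cited results that it states. No numerical experiments are used, and the proofs have not been machine-checked.

## A The trajectory selected by small initialization

Throughout the appendix, $C$, $c_0$ and the constants in $O(\cdot)$ are absolute. Part (a) below is essentially due to Li et al. (2021). We include a proof because we also need part (b).

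**Lemma A.1 (Limit trajectory).** *For a regular teacher, (1) has a width-one solution $w(t)$, $t\in\mathbb R$, with $e^{-\gamma t}w(t)\to u_\star$ as $t\to-\infty$, such that the following hold for every $t_1$.*

*(a) For any width and generic $W_0$, put $\mathbf e=W_0^\mathsf Tu_\star/|W_0^\mathsf Tu_\star|$ and $T_\varepsilon=-\gamma^{-1}\log(\sqrt\varepsilon\,|W_0^\mathsf Tu_\star|)$. As $\varepsilon\to0$,*

$$\sup_{-T_\varepsilon\le t\le t_1}\|W(T_\varepsilon+t)-w(t)\mathbf e^\mathsf T\|_F\to0.$$

*(b) The function $e^{-\gamma t}w(t)$ depends continuously on $(H_\star,u_\star)$, uniformly for $t\le t_1$.*

*Proof.* Put $\bar H=H_\star-\gamma I\preceq0$, $\mathcal N(Y)=H_{YY^\mathsf T}Y$ and $Y(t)=e^{-\gamma t}W(T_\varepsilon+t)$. Then

$$\dot Y=\bar HY-e^{2\gamma t}\mathcal N(Y),\qquad Y(-T_\varepsilon)=Y_0:=W_0/|W_0^\mathsf Tu_\star|.$$

Since $\langle Y,\mathcal N(Y)\rangle\ge0$, we have $\|Y(t)\|_F\le\|Y_0\|_F$. Also $e^{(t+T_\varepsilon)\bar H}Y_0\to u_\star\mathbf e^\mathsf T$. By Arzelà–Ascoli and variation of constants, every sequence $\varepsilon\to0$ has a subsequence along which $Y$ converges locally uniformly to a bounded solution of

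$$Y(t)=u_\star\mathbf e^\mathsf T-\int_{-\infty}^te^{(t-s)\bar H}e^{2\gamma s}\mathcal N(Y(s))\,ds.\tag{4}$$

Bounded solutions are unique by Gronwall's inequality, because $e^{2\gamma s}$ is integrable at $-\infty$.

Let $\bar Y$ be the solution obtained from $W_0=u_\star$, so $|\bar Y|\le1$, and set $w=e^{\gamma t}\bar Y$. Since $\mathcal N(\bar Y\mathbf e^\mathsf T)=\mathcal N(\bar Y)\mathbf e^\mathsf T$, the solution at any width is $\bar Y\mathbf e^\mathsf T$. The bound $\|W(T_\varepsilon+t)\|_F\le e^{\gamma t}\|Y_0\|_F$ covers very negative times and proves (a).

For (b), subtract the equations (4) for two nearby teachers. We have $\|e^{\tau\bar H}-e^{\tau\bar H'}\|_2\le\tau\|\bar H-\bar H'\|_2$ for $\tau\geq0$. The integral of the difference between their kernels therefore tends to zero uniformly for $t\le t_1$. Gronwall's inequality gives the claim. □

## B Upper bounds on the number of replacements

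In both proofs, we rescale the teacher, the weights and time so that $\gamma=1$.

**Proposition B.1 (No replacement at zero excess kurtosis).** *Let $\kappa=0$. For a regular teacher, any width, generic $W_0$ and sufficiently small $\varepsilon$, there is no replacement.*

*Proof.* Here $\dot M=M_\star M+MM_\star-2M^2$. If $u$ is a top unit eigenvector of $M$, with eigenvalue $\mu$, then $u^\mathsf T\dot Mu\le2\mu(1-\mu)$. Hence $M\preceq I$ persists, and

$$\tfrac{d}{dt}u_\star^\mathsf TMu_\star=2u_\star^\mathsf T(M-M^2)u_\star\ge0.$$

The limit trajectory lies along $u_\star$, and $|w|^2$ increases from zero to one. Choose $t_1$ with $|w(t_1)|^2=3/4$. By Lemma A.1, for small $\varepsilon$ we have $\|M\|_2\le0.8$ until $T_\varepsilon+t_1$, so no feature is held by then. Afterward $u_\star^\mathsf TMu_\star\ge0.7$, so every held feature satisfies $(u_\star^\mathsf Ta)^2\ge0.6$. Two such unit vectors cannot be orthogonal. □

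We use the following theorem of D'Acunto & Kurdyka (2021). A gradient trajectory of a degree-$D$ polynomial in $n\geq2$ variables, inside a ball of radius $r$, has length at most

$$r\nu_n\big((3D-4)^{n-1}+2(3D-3)^{n-2}\big),$$

where $\nu_n=O(\sqrt n)$ is the Cauchy–Crofton constant.

**Proposition B.2 (Exponential upper bound).** *For $\kappa\ge0$, any nonzero teacher and $\|W(0)\|_F^2\le k\gamma$, there are $O(10^{dk})$ replacements.*

*Proof.* Equation (1) gives $\frac d{dt}\operatorname{tr}M\le2\operatorname{tr}M-2(\operatorname{tr}M)^2/k$. Thus $\|W\|_F\le\sqrt k$ for all time. Each replacement changes $M$ by at least $\sqrt2-2\Delta>1$ in Frobenius norm, and hence changes $W$ by at least $1/(2\sqrt k)$. Apply the length bound with $D=4$ and $n=dk$. □

## C Rings and cells

### C.1 Rings

For $N\ge3$, take the nodes $\omega_j=2\pi j/N$, shifted by $\pi/N$ when $4$ divides $N$. They are symmetric under $\omega\mapsto-\omega$, and $\cos\omega_j\ne0$. Let $g_\nu$ be the inverse of $z\mapsto\nu z+z^3$. Define

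$$g=g_1,\qquad G(h)=\int_0^hg,\qquad \Gamma(z)=\tfrac12z^2+\tfrac14z^4,\qquad u(\phi)=\big(g(\cos(\omega_j-\phi))\big)_{j=1}^N.$$

The function $g$ is odd and 1-Lipschitz, with $1/2\le g(h)/h\le1$ for $0<|h|\le1$. Therefore

$$|u(\phi)|^2\ge N/8,\qquad |u(\phi)-u(\phi')|\le\sqrt N\,|\phi-\phi'|.\tag{5}$$

Define $J\in[1,2]$ by $\frac{2J}N\sum_jg(\cos\omega_j)\cos\omega_j=1$. For $v\in\mathbb R^N$, set

$$(\chi,\sigma)=\frac{2J}N\sum_jv_j(\cos\omega_j,\sin\omega_j)=\rho(\cos\phi,\sin\phi),\qquad E_{\rm ring}(v)=\sum_j\Gamma(v_j)-\frac{N\rho^2}{4J}.$$

With $h_j=\rho\cos(\omega_j-\phi)$, the gradient has entries $v_j+v_j^3-h_j$. Thus $u(0)$ is a critical point, with $(\chi,\sigma)=(1,0)$.

**Lemma C.1 (A ring turns almost freely).** *There are absolute constants $b,c_0>0$ such that:*

*(a) $|u(\phi)|^2=|u(0)|^2(1+O(e^{-bN}))$.*

*(b) If $1/2\le\rho\le3/2$, then*

$$E_{\rm ring}(v)-E_{\rm ring}(u(0))\ge c_0\big(|v-u(\phi)|^2+(\rho-1)^2\big)-O(Ne^{-bN}).$$

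*(c) Suppose $\rho\le3/2$, $\nu\in[1/2,2]$, $|\tau_1|+|\tau_2|\le1/2$, and*

$$\nu v_j+v_j^3=h_j+\tau_1\cos\omega_j+\tau_2\sin\omega_j\quad\text{for all }j.$$

*Then $|\sigma\tau_1-\chi\tau_2|=O(e^{-bN})$.*

*Proof.* Write $\langle\cdot\rangle$ for the average over the circle. The periodic functions below are jointly real analytic in $\omega$ and in the parameters $\rho\in[0,2]$ and $\nu\in[1/2,2]$. By compactness they extend, with a common bound, to a common complex strip. Their Fourier coefficients at frequency $l$ are thus $O(e^{-b|l|})$. Averaging over $N$ equally spaced nodes retains only frequencies divisible by $N$. Every node average, with any offset, therefore equals the circle average up to $O(e^{-bN})$ (Trefethen & Weideman, 2014). Applied to $g(\cos\omega)^2$, this proves (a).

For (b), strong convexity gives $\Gamma(z)-hz\ge-G(h)+\frac12(z-g(h))^2$, with equality at $z=g(h)$. Since $\sum_jh_jv_j=N\rho^2/(2J)$,

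$$E_{\rm ring}(v)\ge\tfrac12|v-g(h)|^2+\frac{N\rho^2}{4J}-\sum_jG(h_j),$$

with equality at $u(0)$. The last two terms equal $N\psi(\rho)+O(Ne^{-bN})$, where

$$\psi(\rho)=\tfrac12\mu(1)\rho^2-\langle G(\rho\cos\omega)\rangle,\qquad \mu(\rho)=\Big\langle\frac{\cos^2\omega}{1+g(\rho\cos\omega)^2}\Big\rangle.$$

We have $\psi'(\rho)=\rho(\mu(1)-\mu(\rho))$ and $\mu'<0$ on $[1/2,3/2]$. Hence $\psi(\rho)-\psi(1)$ is at least a constant times $(\rho-1)^2$. Finally $|g(h)-u(\phi)|^2\le N(\rho-1)^2$, which proves (b).

For (c), write $(\chi+\tau_1,\sigma+\tau_2)=\tilde\rho(\cos\tilde\phi,\sin\tilde\phi)$. Then $v_j=g_\nu(\tilde\rho\cos(\omega_j-\tilde\phi))$, and

$$\sigma\tau_1-\chi\tau_2=\frac{2J\tilde\rho}N\sum_jv_j\sin(\omega_j-\tilde\phi).$$

The corresponding circle average vanishes because its integrand is odd. □

### C.2 Cells

Write $v\in\mathbb R^4$ as $(p+y,\,p-y,\,r+z,\,r-z)$, and define

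$$E_{\rm cell}(v)=\tfrac14\sum_{j=1}^4v_j^4+31p^2-32pr+4r^2-3y^2.$$

We use the coordinates $\xi=p-1+y^2/6$ and $\zeta=r-p-1$, and the vector field $D=\partial_y-\frac y3(\partial_p+\partial_r)$.

**Lemma C.2 (A cell has a flat parabola).** *The point $(1,1,2,2)$ is critical. If $\theta\le1$, $|y|\le2\theta$ and $|\xi|,|\zeta|,|z|\le\theta^2$, then*

$$E_{\rm cell}=-\tfrac{17}2+18\xi^2+16\zeta^2+12z^2+O(\theta^6),$$

$$DE_{\rm cell}=O(|y|\theta^4),\qquad D|v|^2=O(|y|\theta^2).$$

*Proof.* Put $P=p-1$ and $S=r-2$, which are both $O(\theta^2)$. Direct expansion gives the first formula with the exact remainder

$$2P^3+4S^3+3P^2y^2+3S(4+S)z^2+\tfrac12(P^4+S^4+z^4).$$

This also shows criticality. The field $D$ annihilates $\xi,\zeta,z$, and $DP=DS=-y/3$. Differentiating the remainder gives the second formula. Finally $|v|^2=2(p^2+y^2+r^2+z^2)$, so $D|v|^2=-\frac43y(P+S)$. □

## D Tracing the output of a program

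A *program* with $n$ lines is a sequence of polynomials

$$X_0(s)=s,\qquad X_i=\sum_{j=0}^{i-1}(\alpha_{ij}X_j+\beta_{ij}X_j^2)\quad(1\le i\le n),$$

such that $\alpha_{i0}=0$, $\sum_j(|\alpha_{ij}|+|\beta_{ij}|)\le8$, and $|X_i|\le1$ on $[0,1]$. Its last $m$ lines are the outputs, where $1\le m\le n$. In dimension $d=mN+4(n+2)$, let $\Phi(s)$ be the unit vector in the direction of

$$\tilde v(s)=\big(u(\arcsin X_{n-m+1}(s)),\dots,u(\arcsin X_n(s)),\,0\big).$$

**Theorem D.1 (Tracing).** *For every $\Delta$ there is $L\ge4$, and for every $\kappa>0$ there is then $N_0$, with the following property. Given a program and $N\ge\max(Ln,N_0)$, there are a nondecreasing function $t:[0,1]\to\mathbb R$ and a nonempty open set of regular teachers $M_\star\succ0$ satisfying*

$$\big\|M_\star-\tfrac2{2+\kappa}I\big\|_2\le C\kappa/d.$$

*For each such teacher, every width, every generic $W_0$ and all sufficiently small $\varepsilon$, the student holds $\Phi(s)$ at time $T_\varepsilon+t(s)$ for every $s\in[0,1]$. Between $s=0$ and $s=1$, the loss falls by less than $e^{-bN/4}$.*

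### D.1 The teacher

Fix $\lambda\in(0,1)$, to be chosen close to one, and $L\ge\max(4,96\log(33)/b)$. Set

$$\eta=e^{-bN/24},\qquad\theta=\eta^2.$$

Then $e^{-bN}=\theta^{12}$ and $33^n\le\eta^{-1/4}$. We take $N$ large throughout. The notation $o(1)$ refers to $N\to\infty$ with $\kappa,\lambda,L$ fixed, uniformly over programs with $n\le N/L$.

Split $v\in\mathbb R^d$ into rings $v^{(1)},\dots,v^{(m)}$ and cells indexed by $i=-1,0,\dots,n$. Cell $-1$ is a reference, and cell $0$ represents $s$. Define the linear forms

$$q_i=y_i/\theta,\qquad Q_i=6(p_{-1}-p_i)/\theta^2.$$

The form $Q_i$ reads off a square, because

$$Q_i=q_i^2-q_{-1}^2+6(\xi_{-1}-\xi_i)/\theta^2.\tag{6}$$

Let $F$ be the vector of the following linear forms, for $1\le i\le n$ and $1\le\ell\le m$:

$$F_0=q_{-1},\qquad F_i=q_i-\sum_{j=0}^{i-1}(\alpha_{ij}q_j+\beta_{ij}Q_j),\qquad F_{n+\ell}=\sigma_\ell-\lambda q_{n-m+\ell}.$$

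Let $v^\circ$ have every ring equal to $u(0)$ and every cell equal to $(1,1,2,2)$. Put $R=|v^\circ|^2\ge d/8$. For $0\le\delta_1,\delta_2\le\theta^{12}$, define

$$\begin{aligned}E(v)={}&\frac{(|v|^2-R)^2}{2\kappa}+\sum_{\rm rings}E_{\rm ring}+\sum_{\rm cells}E_{\rm cell}+\theta^5\big(|F|^2-\eta q_0^2\big)\\&-\delta_1\Big(\sum_\ell\chi_\ell\Big)\Big(\sum_{i=-1}^np_i\Big)-\delta_2p_0y_0.\end{aligned}\tag{7}$$

This has the form

$$E(v)=\tfrac1{2\kappa}(|v|^2-R)^2+\tfrac14\sum_jv_j^4-\tfrac12v^\mathsf TAv$$

with $A$ symmetric. Each component of $F$ has norm $O(\theta^{-2})$, so the penalties contribute $O(n\theta)$ to $\|A\|_2$. Hence $\|A\|_2=O(1)$. Choose

$$H_\star=I+\frac\kappa{2R}A,\qquad M_\star=H_\star-\frac\kappa{2+\kappa}\operatorname{diag}H_\star.\tag{8}$$

Then $H_{M_\star}=H_\star$, the stated norm bound holds, $M_\star\succ0$, and $\gamma=1+o(1)$. Substituting $v=\sqrt R\,w$ in (1) at width one gives

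$$\mathcal L=\frac{2\kappa}{R^2}E+\text{constant},\qquad\dot v=-\frac\kappa{2R}\nabla E(v).\tag{9}$$

### D.2 The valley

Let $E^\circ$ be the value of $E(v^\circ)$ at $\delta_1=\delta_2=0$. Let $\mathcal U$ be the compact set on which

$$0\le q_0\le1,\qquad E\le E^\circ+\theta^6,$$

and on which every cell and ring satisfies

$$|q_i|\le2,\qquad|\xi_i|,|\zeta_i|,|z_i|\le\theta^2,\qquad\tfrac12\le\rho_\ell\le\tfrac32,\qquad\chi_\ell\ge0.\tag{10}$$

**Lemma D.2 (Confinement).** *On $\mathcal U$, every inequality in (10) is strict, $\chi_\ell\ge\sqrt{1-\lambda^2}-o(1)$, and $E\ge E^\circ-2\eta\theta^5$. If also $s\in[0,1]$ and $|s-q_0|\le\eta$, then*

$$|v^{(\ell)}-u(\phi_\ell)|=o(1),\qquad\phi_\ell=\arcsin\big(\lambda X_{n-m+\ell}(s)\big)+o(1).$$

*Proof.* Apply Lemmas C.1(b) and C.2 to (7). Their remainders and the two $\delta$ terms total $O(N^2\theta^6)=o(\eta\theta^5)$. This gives the lower bound on $E$, and also

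$$\begin{aligned}\frac{(|v|^2-R)^2}{2\kappa}&+\sum_i(\xi_i^2+\zeta_i^2+z_i^2)+\theta^5|F|^2\\&+c_0\sum_\ell\big(|v^{(\ell)}-u(\phi_\ell)|^2+(\rho_\ell-1)^2\big)\le2\eta\theta^5.\end{aligned}\tag{11}$$

Thus $\xi_i,\zeta_i,z_i=o(\theta^2)$, $\rho_\ell=1+o(1)$ and $|q_{-1}|\le|F|\le\sqrt{2\eta}$. By (6) and (11), $Q_i=q_i^2+O(\eta)$.

Put $e_i=\max_{0\le j\le i}|q_j-X_j(s)|$, so that $e_0\le\eta$. Since $|q_j^2-X_j^2|\le3|q_j-X_j|$, the definition of $F_i$ gives $e_i\le24e_{i-1}+O(\sqrt\eta)$. Hence $e_n=O(25^n\sqrt\eta)=o(1)$.

It follows that $|q_i|\le1+o(1)$ and $\sigma_\ell=\lambda X_{n-m+\ell}(s)+o(1)$. Together with $\rho_\ell=1+o(1)$ and $\chi_\ell\ge0$, this gives the claims about $\chi_\ell$ and $\phi_\ell$. The choice $s=q_0$ is always allowed, which proves strictness. □

**Lemma D.3 (No stopping point).** *If $\delta_2>0$, then $E$ has no critical point in $\mathcal U$.*

*Proof.* Suppose $v\in\mathcal U$ is critical, and put $\nu=1+\frac2\kappa(|v|^2-R)$. By (11), $|\nu-1|\le\theta^2$.

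The equations for ring $\ell$ are those of Lemma C.1(c), with

$$\tau_1=O(\theta^{12}),\qquad\tau_2=-4J\theta^5F_{n+\ell}/N.$$

Consequently $|F_{n+\ell}|=O(N\theta^7/\chi_\ell)\le\theta$.

For $0\le i\le n$, let $D_i$ be the field $D$ on cell $i$. By Lemma C.2, the first three terms of (7) and its $\delta_1$ term contribute $O(\theta^5|q_i|)$ to $D_iE$. Also

$$D_iq_i=1/\theta,\qquad D_iQ_i=2q_i/\theta.$$

For $1\le i<l\le n$, put $Z_{li}=\alpha_{li}+2\beta_{li}q_i$. Dividing $D_iE=0$ by $2\theta^4$ and using the bound on $F_{n+\ell}$ gives

$$F_i-\sum_{l=i+1}^nZ_{li}F_l=O(\theta)\qquad(1\le i\le n).$$

The matrix $Z$ is strictly lower triangular, with absolute row sums at most $32$. Thus $(I-Z^\mathsf T)^{-1}$ has $\ell_1$ operator norm at most $33^n$, and

$$\sum_{i=1}^n|F_i|=O(n\,33^n\theta)=o(\eta).$$

For cell $0$, the condition $\alpha_{l0}=0$ gives

$$D_0E=\theta^4q_0\Big(-2\eta-4\sum_{l=1}^n\beta_{l0}F_l+O(\theta)\Big)-\delta_2\big(p_0-y_0^2/3\big).$$

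The first term is nonpositive and the second is negative. This contradicts criticality. □

### D.3 Entry from small initialization

**Lemma D.4 (Entry).** *There are $\delta_1,\delta_2\in(0,\theta^{12}]$ for which the teacher (8) is regular and, for one sign of $u_\star$, the limit trajectory $v=\sqrt R\,w$ satisfies $v(t_0)\in\mathcal U$ and $0<q_0(t_0)<\eta$ at some time $t_0$.*

*Proof.* Choose an open ball $\mathcal B$ around $v^\circ$ on which $|q_0|<\eta$ and (10) holds, and on which $E<E^\circ+\theta^6$ for all admissible $\delta_1,\delta_2$. We first set $\delta_2=0$.

*An invariant subspace.* Let $V$ consist of the vectors whose rings are even in $\omega$ and whose cells are all equal, with $y=z=0$. The linear forms $F$ and $q_0$ vanish on $V$, so their squares have zero gradient there. The other terms of (7) are invariant under reflecting a ring, permuting the cells, and changing the sign of any $y_i$ or $z_i$. The fixed space of these symmetries is $V$. Hence $V$ is invariant under both $A$ and the flow.

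Give $V$ the following orthonormal basis with disjoint supports. For each ring and each set of nodes $\{\omega_j,-\omega_j\}$, take the normalized indicator multiplied by $\operatorname{sign}(\cos\omega_j)$. Add the normalized indicator of the first two coordinates of all cells, and that of the last two. In the resulting coordinates $\mathsf x_a$,

$$E=\frac1{2\kappa}\Big(\sum_a\mathsf x_a^2-R\Big)^2+\sum_a\mu_a\mathsf x_a^4-\frac12\sum_{a,a'}A_{aa'}\mathsf x_a\mathsf x_{a'},$$

where $\mu_a>0$ and $A_{aa'}\ge0$ for $a\ne a'$. For $\delta_1>0$, the graph of positive off-diagonal entries is connected.

*A unique minimizer.* On the nonnegative orthant $V_+$, the function $E$ is strictly convex in the variables $\mathsf x_a^2$, since $(s,s')\mapsto-\sqrt{ss'}$ is convex. A critical point with positive coordinates is therefore the unique minimizer on $V_+$. At $\delta_1=0$, this point is $v^\circ$. By coercivity and uniqueness, the minimizer tends to $v^\circ$ as $\delta_1\to0$. Fix $\delta_1>0$ so that it lies in $\mathcal B$.

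*The top eigenvector.* Without the last three terms of (7), the matrix $A$ is block diagonal. Its ring eigenvalues are at most $J-1\le1$. On a cell, it has eigenvalue $3$ along $y$ and $0$ along $z$, and acts on $(p,r)$ by

$$\begin{pmatrix}-31&16\\16&-4\end{pmatrix},\qquad\text{with top eigenvalue }\Lambda=\frac{\sqrt{1753}-35}2>3.4.$$

The term $\theta^5|F|^2$ only lowers $A$. The tilt raises the eigenvalue along $y_0$ to $3+\eta\theta^3<\Lambda$, and the $\delta_1$ term vanishes on $V^\perp$. Thus $A\preceq\Lambda I$ on $V^\perp$.

On $V$, the displayed matrix is a proper principal submatrix of $A$. By Perron–Frobenius, the top eigenvalue on $V$ is simple, exceeds $\Lambda$, and has an eigenvector with positive coordinates. The teacher is therefore regular, and we take this eigenvector as $u_\star$.

*Convergence to the minimizer.* By Lemma A.1(a) with $W_0=u_\star$, the limit trajectory lies in $V$. Its coordinates are positive at very negative times. They stay positive because the off-diagonal entries are nonnegative. Its limit points as $t\to\infty$ are critical points in $V_+$ with energy below $E(0)$.

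If a coordinate of such a critical point vanishes, then so do its neighbors in the graph, and hence all coordinates. That is impossible, so the trajectory converges to the minimizer. Fix $t_0$ with $v(t_0)\in\mathcal B$. The function $e^{-\gamma t}p_0(t)$ is positive and has a positive limit at $-\infty$, so it is bounded away from zero for $t\le t_0$.

*Breaking the symmetry.* Now take $\delta_2>0$ sufficiently small. The top eigenvalue of $A$ remains simple and above $\Lambda$. By Lemma A.1(b), we still have $v(t_0)\in\mathcal B$, $p_0(u_\star)>0$, and $p_0(t)>0$ for $t\le t_0$. The $y_0$ component of the eigenvector equation is

$$\big(\lambda_{\max}(A)-3-\eta\theta^3\big)\,y_0(u_\star)=\tfrac12\delta_2\,p_0(u_\star).$$

Hence $y_0(t)>0$ at very negative times. Every term of (7) except the last is even in $y_0$, so

$$\dot y_0>0\quad\text{whenever }y_0=0\text{ and }p_0>0.\tag{12}$$

Therefore $y_0(t_0)>0$, and $v(t_0)\in\mathcal U$. □

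### D.4 Proof of Theorem D.1

Follow the limit trajectory from $t_0$. Its energy does not increase, the inequalities (10) remain strict by Lemma D.2, and $q_0$ cannot reach zero by (12). It therefore stays in $\mathcal U$ until $q_0=1$. That time is finite, since otherwise a limit point would be a critical point in $\mathcal U$, contrary to Lemma D.3.

Let $t(s)$ be the first time $t\ge t_0$ at which $q_0\ge s$. Then $|q_0(t(s))-s|\le\eta$. For $|X|\le1$, we have $|\arcsin X-\arcsin(\lambda X)|\le\arccos\lambda$. Lemma D.2 and (5) give

$$|v(t(s))-\tilde v(s)|\le\sqrt{mN}\,(\arccos\lambda+o(1))+O(\sqrt n).$$

Also $|\tilde v(s)|^2=m|u(0)|^2(1+o(1))$ by Lemma C.1(a), and $R=m|u(0)|^2+10(n+2)$. Hence

$$|w(t(s))-\Phi(s)|=O\big(\arccos\lambda+L^{-1/2}\big)+o(1).$$

Choose $\lambda$ and $L$ in terms of $\Delta$, and then choose $N_0$, so that $w(t(s))$ satisfies (2) with $a=\Phi(s)$ and tolerance $\Delta/2$.

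By Lemma D.2 and (9), the loss falls by at most $6\kappa\eta\theta^5/R^2$ between $t(0)$ and $t(1)$. For large $N$, this is below $\frac12e^{-bN/4}$.

Both bounds have slack and concern a compact time interval. Lemma A.1(b) transfers them to all nearby teachers. Lemma A.1(a) then transfers them to every width and every generic $W_0$, for small $\varepsilon$. □

## E Exponential and prescribed feature histories

**Theorem E.1 (Exponentially many replacements).** *For every $\Delta$ there is $c>0$ with the following property. For every $\kappa>0$ and all sufficiently large $d$, there are two orthonormal vectors and a nonempty open set of regular teachers with $\|M_\star-\frac2{2+\kappa}I\|_2\le C\kappa/d$. For each such teacher, every width, every generic $W_0$ and all sufficiently small $\varepsilon$, the student alternates between holding the two vectors at least $2^{cd}$ times. During these replacements, the loss falls by less than $2^{-cd}$.*

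*Proof.* Take $m=1$, $n=\lfloor d/(L+12)\rfloor$ and $N=d-4(n+2)$. For large $d$, we have $N\ge\max(Ln,N_0,d/2)$. Apply Theorem D.1 to

$$X_1=X_0^2,\qquad X_{i+1}=4X_i-4X_i^2.$$

The double-angle formula gives $X_i(\sin\vartheta)=\sin^2(2^{i-1}\vartheta)$. At the points $s_j=\sin(j\pi/2^n)$, for $0\le j\le2^{n-1}$, the output therefore alternates between zero and one. Thus $\Phi(s_j)$ alternates between the directions of $(u(0),0)$ and $(u(\pi/2),0)$.

These directions are orthogonal, because $u(0)$ is even in $\omega$ and $u(\pi/2)$ is odd. There are $2^{n-1}$ replacements, and the loss falls by less than $e^{-bd/8}$. Both exponents are independent of $\kappa$. □

**Theorem E.2 (Every finite order occurs).** *Fix $\Delta$, $\kappa>0$ and a sequence $i_1,\dots,i_T\in\{1,\dots,K\}$. In some dimension, there are a regular teacher and orthonormal vectors $a_1,\dots,a_K$ with the following property. For every width, every generic $W_0$ and all sufficiently small $\varepsilon$, the student holds $a_{i_1},\dots,a_{i_T}$ in that order.*

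*Proof.* Let $m\ge K$ be a power of two, and let $(\mathsf h_{i\ell})$ be an $m\times m$ Hadamard matrix. Let $a_i$ be the unit vector in the direction of

$$\big(\mathsf h_{i1}u(\pi/2),\dots,\mathsf h_{im}u(\pi/2),\,0\big).$$

These vectors are orthonormal.

For any $\delta>0$, the Weierstrass theorem supplies polynomials $P_\ell$ with $P_\ell(0)=0$, $|P_\ell|\le1$ on $[0,1]$, and

$$|P_\ell(j/T)-\mathsf h_{i_j\ell}|\le\delta\qquad(1\le j\le T).$$

The functions $P_\ell(s^2)$ are the outputs of a program. Its first line is $s^2$, and it forms the powers of $s^2$ using

$$XY=\Big(\frac{X+Y}2\Big)^2-\Big(\frac{X-Y}2\Big)^2.$$

It next forms $2^{-r}P_\ell(s^2)$, with $r$ large enough that the absolute coefficients sum to at most one. It doubles each result $r$ times and copies the results to its last $m$ lines. Every line stays in $[-1,1]$.

Since $u(-\pi/2)=-u(\pi/2)$, the bounds (5) give $|\Phi(\sqrt{j/T})-a_{i_j}|=O(\sqrt\delta)$, uniformly in $N$. Choose $\delta$ small in terms of $\Delta$, and apply Theorem D.1 with tolerance $\Delta/2$. □
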